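# Capacities of extremal decompositions of classical-quantum and quantum channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Write a classical channel as a mixture of deterministic channels and let a jammer select the component in each use. Ahlswede showed that the maximal error capacity then equals the zero-error capacity of the original channel, whichever mixture was chosen. This identity is known to fail in quantum theory. We ask which capacities the extremal decompositions of a given channel do have. All alphabets, dimensions and decompositions are finite.

Every classical-quantum channel has a decomposition into pure-state channels for which deterministic codes attain the full Holevo capacity under the maximal error criterion. If all output states are invertible, every value between zero and the Holevo capacity occurs. The first statement fails for a real qubit channel if only real pure states are admitted.

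For every quantum channel, the supremum of the strong subspace transmission capacity over extremal decompositions of the $n$-th tensor power, divided by $n$, converges to the quantum capacity. A qutrit example shows that passing to tensor powers can be necessary.

## 1 Introduction

Noise chosen by an adversary is usually more harmful than noise chosen at random. Ahlswede [1] gave a sharp form of this principle. Decompose a classical channel into extremal, that is deterministic, channels and regard the components as an arbitrarily varying channel. Its capacity under the maximal error criterion is the zero-error capacity of the original channel. In particular, it does not depend on the decomposition.

Bjelaković, Boche, Janßen and Nötzel [8, Sect. 6.3], continuing a discussion in [3], showed that this identity extends neither to classical-quantum channels (cq-channels) nor to quantum channels. Both of their counterexamples are themselves extremal, so there is only one decomposition and the jammer has nothing to choose. A typical channel has many extremal decompositions, and we ask which capacities these have. To our knowledge the question has not been studied.

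First, we show that every cq-channel has an extremal decomposition against which nothing is lost. The jammer then knows the codeword and selects a pure output state in each use, yet the Holevo capacity remains achievable without randomness in the code. For invertible outputs we determine the whole set of capacities. The construction rests on the known fact that a state can be split into pure states while two expectation values are kept fixed [11, 17, 26]. We use one of them to preserve the Holevo information and the other to separate the codewords. Over the reals only one expectation value can be kept fixed in general [11], and we show that the theorem then fails.

The coding theorems of [4, 8, 9, 10] concern average error or codes with shared randomness, so we prove the deterministic maximal error bound that our decompositions need. Its classical predecessors are due to Ahlswede [2] and to Csiszár and Körner [13].

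Second, we prove an asymptotic version for all quantum channels. There is a new obstruction here. The set of channels has one-dimensional faces, and a channel inside such a face has only one extremal decomposition. We show that logarithmically many additional channel uses remove this obstruction.

Finally, we consider a single channel use. One of the resulting examples also disproves the variant of the zero-error identity suggested in [8], in which every component has a single Kraus operator.

## 2 Notation and Conventions

Alphabets are finite. Hilbert spaces are complex and finite-dimensional, and $d:=\dim\mathcal H\ge2$. We write $CQ(\mathbf X,\mathcal H)$ for the maps from $\mathbf X$ to states on $\mathcal H$, and $\mathcal C(\mathcal H,\mathcal K)$ for the quantum channels from $\mathcal H$ to $\mathcal K$. Logarithms have base two, and the logarithm of a state is taken on its support. The symbols $H$, $h$, $S$ and $D$ denote Shannon, binary, von Neumann and relative entropy.

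For a cq-channel $V$ and an input distribution $p$, put
$$\overline V:=\sum_xp(x)V(x),\qquad \chi(p,V):=\sum_xp(x)D(V(x)\|\overline V),\qquad \Delta_x:=\log V(x)-\log\overline V .$$
The capacity of $V$ is $C(V)=\max_p\chi(p,V)$ [19, 25]. The function $\chi$ is continuous, concave in $p$ and convex in $V$. If all outputs of $V$ are invertible and $V(x)$ is moved towards a state $\rho$, the directional derivative of $\chi(p,\cdot)$ is
$$p(x)\operatorname{tr}\big((\rho-V(x))\Delta_x\big).\tag{1}$$

The coherent information $I_c(\rho,\mathcal N)$ is convex in $\mathcal N$. With $I_c(\mathcal N):=\max_\rho I_c(\rho,\mathcal N)$, the quantum capacity is $Q(\mathcal N)=\lim_n\frac1nI_c(\mathcal N^{\otimes n})$ [14].

A *mixture* is a finite convex combination with strictly positive weights. For a point $z$ of a finite-dimensional compact convex set, $F(z)$ denotes the smallest face containing $z$. This face is closed, has $z$ in its relative interior, and contains the components of every mixture equal to $z$. A convex set has the same relative interior as its closure. See [23] for these facts.

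## 3 Definitions

### 3.1 Decompositions of cq-channels

An arbitrarily varying cq-channel (AVcqC) is a finite family $\mathcal A=\{A_s\}_{s\in\mathbf S}\subset CQ(\mathbf X,\mathcal H)$. We put $A_{s^l}(u):=\bigotimes_{i=1}^lA_{s_i}(u_i)$.

**Definition 1.** A code consists of words $u_1,\dots,u_M\in\mathbf X^l$ and operators $D_m\ge0$ with $\sum_mD_m\le\mathbb 1$. Its maximal error is
$$\max_m\max_{s^l}\operatorname{tr}\big(A_{s^l}(u_m)(\mathbb 1-D_m)\big).$$
The capacity $C_{A,d}(\mathcal A)$ is the supremum of $\liminf_l\frac1l\log M_l$ over sequences of codes whose maximal error tends to zero. Requiring error zero for $\mathcal A=\{W\}$ defines $C_0(W)$.

A cq-channel is extremal exactly when all its outputs are pure.

**Definition 2.** An *extremal decomposition* of $W$ is an AVcqC of extremal channels of which $W$ is a mixture. We set
$$\mathcal R(W):=\{C_{A,d}(\mathcal A):\mathcal A\text{ is an extremal decomposition of }W\}.$$

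To specify a decomposition it suffices to write each $W(x)$ as a mixture of pure states. One then takes all combinations of these states, with product weights.

Put $K_x(\mathcal A):=\operatorname{conv}\{A_s(x)\}_s$. If $V(x)\in K_x(\mathcal A)$ for all $x$, then $V^{\otimes l}(u)$ lies in the convex hull of the states $A_{s^l}(u)$. Hence
$$C_{A,d}(\mathcal A)\le C(V).\tag{2}$$
A zero-error code for $W$ has zero error for every decomposition of $W$. Together with (2) this gives $\mathcal R(W)\subset[C_0(W),C(W)]$. We also use the m-symmetrizability criterion [8, Theorem 4]:
$$C_{A,d}(\mathcal A)=0\iff K_x(\mathcal A)\cap K_y(\mathcal A)\ne\emptyset\ \text{ for all }x,y.\tag{3}$$

### 3.2 Decompositions of quantum channels

An arbitrarily varying quantum channel (AVQC) is a finite family $\mathfrak I=\{\mathcal N_s\}_s\subset\mathcal C(\mathcal H,\mathcal K)$. Its strong subspace transmission capacity $\mathcal A_{\rm s,det}(\mathfrak I)$ is the supremum of $\liminf_l\frac1l\log\dim\mathcal F_l$ over spaces $\mathcal F_l$ with encoding and decoding channels $\mathcal P^l,\mathcal D^l$ such that
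$$\min_{s^l}\ \min_{\psi\in\mathcal F_l,\,\|\psi\|=1}\big\langle\psi,\mathcal D^l\circ(\mathcal N_{s_1}\otimes\dots\otimes\mathcal N_{s_l})\circ\mathcal P^l(|\psi\rangle\langle\psi|)\,\psi\big\rangle\longrightarrow1 .$$
Requiring fidelity one for $\mathfrak I=\{\mathcal N\}$ defines $Q_0(\mathcal N)$.

**Definition 3.** An *extremal decomposition* of $\mathcal N$ is an AVQC of extreme points of $\mathcal C(\mathcal H,\mathcal K)$ of which $\mathcal N$ is a mixture. The supremum of $\mathcal A_{\rm s,det}$ over these decompositions is denoted $Q_{\rm ext}(\mathcal N)$.

Let $\mathcal A_{\rm random}$ be the entanglement transmission capacity with shared randomness. By [3, Theorem 5 and Sect. 4],
$$\mathcal A_{\rm s,det}(\mathfrak I)\le\mathcal A_{\rm random}(\mathfrak I)=\lim_{l\to\infty}\frac1l\max_\rho\min_{\mathcal M\in\operatorname{conv}\mathfrak I}I_c(\rho,\mathcal M^{\otimes l}).\tag{4}$$
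Equality holds if deterministic codes transmit messages over $\mathfrak I$ at a positive rate. Product inputs in (4) give
$$\mathcal A_{\rm random}(\mathfrak I)\ge\min_{\mathcal M\in\operatorname{conv}\mathfrak I}I_c(\rho,\mathcal M)\quad\text{for every state }\rho.\tag{5}$$

Call $\mathfrak I$ *separated* if there are states $\rho_0,\rho_1$ and an operator $0\le E\le\mathbb 1$ with
$$\max_s\operatorname{tr}(E\mathcal N_s(\rho_0))<\min_s\operatorname{tr}(E\mathcal N_s(\rho_1)).$$
By (3), equality holds in (4) for separated AVQCs.

## 4 Main Results

Our first result identifies the largest element of $\mathcal R(W)$.

**Theorem 1.** *Every $W\in CQ(\mathbf X,\mathcal H)$ has an extremal decomposition $\mathcal A$ with*
$$C_{A,d}(\mathcal A)=C(W).$$
*For this decomposition, every rate below $C(W)$ is achievable with exponentially decreasing maximal error.*

Thus Ahlswede's identity holds for all extremal decompositions of $W$ if and only if $C_0(W)=C(W)$. On a dense open set of channels we can describe $\mathcal R(W)$ completely.

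**Theorem 2.** *If all states $W(x)$ are invertible, then $\mathcal R(W)=[0,C(W)]$.*

Some hypothesis is needed, since $\mathcal R(W)=\{C(W)\}$ for extremal $W$. The next result shows that Theorem 1 depends on complex scalars. Here $\sigma_1,\sigma_2,\sigma_3$ are the Pauli matrices.

**Theorem 3.** *Let $0<r<\frac12$ and*
$$W(x):=\tfrac12\big(\mathbb 1+r\cos\tfrac{2\pi x}3\,\sigma_3+r\sin\tfrac{2\pi x}3\,\sigma_1\big),\qquad x\in\{1,2,3\}.$$
*The supremum of $C_{A,d}(\mathcal A)$ over extremal decompositions of $W$ in which all $A_s(x)$ are real matrices is strictly smaller than $C(W)$.*

Section 6 treats quantum channels. Its main result is the following.

**Theorem 4.** *For every $\mathcal N\in\mathcal C(\mathcal H,\mathcal K)$ there is a constant $c$ such that, for all $n\ge2$,*
$$I_c(\mathcal N^{\otimes n})-c\log n\le Q_{\rm ext}(\mathcal N^{\otimes n})\le nQ(\mathcal N).$$
*In particular, $\lim_n\frac1nQ_{\rm ext}(\mathcal N^{\otimes n})=Q(\mathcal N)$.*

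For a classical channel $W$, by contrast, every decomposition of $W^{\otimes n}$ into deterministic channels has capacity $nC_0(W)$. Our last result concerns $n=1$.

**Theorem 5.**

1. *If $\mathcal N\in\mathcal C(\mathcal H,\mathcal K)$ has an invertible Choi matrix, then $Q_{\rm ext}(\mathcal N)\ge I_c(\mathcal N)$.*
2. *Every unital qubit channel $\mathcal N$ has a decomposition $\mathfrak I$ into at most four unitary channels with $\mathcal A_{\rm s,det}(\mathfrak I)=Q(\mathcal N)$.*
3. *Let $z:=\operatorname{diag}(1,e^{2\pi i/3},e^{4\pi i/3})$ and $\mathcal Z_t:=(1-t)\,\mathrm{id}+t\,z(\cdot)z^*$. For $0<t<\frac12$,*
$$Q_0(\mathcal Z_t)=0<Q_{\rm ext}(\mathcal Z_t)=\log3-1<Q(\mathcal Z_t)=\log3-h(t).$$

## 5 Extremal decompositions of cq-channels

Lemma 1 produces decompositions with prescribed expectation values, and Lemma 2 combines two noncommuting tests. Lemma 3 shows that two linear conditions on each output state suffice for the existence of good codes. Theorems 1–3 are then derived in order.

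The first lemma is known; see [16] for the general statement and [11, 17, 26] for states.

**Lemma 1.** *Let $z$ be a point of a finite-dimensional compact convex set, and let $f_1,\dots,f_m$ be real affine functions. Then $z$ is a mixture of points $z'$ with $f_j(z')=f_j(z)$ for all $j$ and $\dim F(z')\le m$. In particular, every state is a mixture of pure states that share its expectation values for two given observables.*

*Proof.* Write $z$ as a mixture of extreme points $z'$ of the slice $\{f_j=f_j(z)\text{ for all }j\}$. If $\dim F(z')>m$, all $f_j$ are constant on some segment in $F(z')$ centred at $z'$, which contradicts extremality. A state of rank $k$ generates a face of dimension $k^2-1$, and $k^2-1\le2$ forces $k=1$. ∎

**Lemma 2.** *For operators $0\le T,T'\le\mathbb 1$ and $0<\eta\le1$ there is $G\ge0$ with*
$$G\le T,\qquad G\le T'+\eta\mathbb 1,\qquad \mathbb 1-G\le\frac3\eta\big((\mathbb 1-T)+(\mathbb 1-T')\big).$$

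*Proof.* By approximation and compactness we may assume that $T$ is invertible. Following the parallel sum construction of [6], put
$$G:=\big(T^{-1}+\eta^{-1}(\mathbb 1-T')\big)^{-1}.$$
Then $G\le T$. Moreover $G\le(\mathbb 1+\eta^{-1}(\mathbb 1-T'))^{-1}\le T'+\eta\mathbb 1$, because $\eta/(\eta+t)\le1-t+\eta$ on $[0,1]$.

For all vectors $\psi,\phi$ we have $\langle\psi,G\psi\rangle\ge2\operatorname{Re}\langle\psi,\phi\rangle-\langle\phi,G^{-1}\phi\rangle$. The choice $\phi=T\psi$ gives
$$\mathbb 1-G\le(\mathbb 1-T)+\eta^{-1}T(\mathbb 1-T')T.$$
Writing $T\psi=\psi-(\mathbb 1-T)\psi$ shows that $T(\mathbb 1-T')T\le2(\mathbb 1-T')+2(\mathbb 1-T)$. The last claim follows. ∎

**Lemma 3.** *Let $\mathcal A$ be an AVcqC, $V$ a cq-channel and $p$ a distribution with support $\mathbf Y$. Suppose there are a Hermitian $B$ and pairwise distinct numbers $b_x$, $x\in\mathbf Y$, such that for all $x\in\mathbf Y$ and all $s$*
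$$\operatorname{supp}A_s(x)\subset\operatorname{supp}V(x),\qquad\operatorname{tr}(A_s(x)\Delta_x)\ge D(V(x)\|\overline V),\qquad\operatorname{tr}(A_s(x)B)=b_x.\tag{6}$$
*Then every rate below $\chi(p,V)$ is achievable over $\mathcal A$ with exponentially decreasing maximal error.*

*Proof.* We may assume that $\chi:=\chi(p,V)>0$. After restricting to its support, we may also assume that $\overline V$ is invertible. Fix $0<\delta<\chi/7$, let $l$ be large and put $\theta:=2^{-l\delta}$. Call $u\in\mathbf Y^l$ *typical* if
$$\sum_iD(V(u_i)\|\overline V)\ge l(\chi-\delta)\qquad\text{and}\qquad p^{\otimes l}(u)\le2^{-l(H(p)-\delta)}.$$

*The first test.* Let $J$ be the set of multiples of $\delta$ in $[0,\|\log\overline V\|]$. For $a\in J$ define two spectral projections:

- $\Pi_a$ belongs to the eigenvalues of $\overline V^{\otimes l}$ that are at most $2^{-l(a-\delta)}$.
- $P_{u,a}$ belongs to the eigenvalues of $V^{\otimes l}(u)$ that are at least $2^{-l(a-\chi+3\delta)}$.

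Set
$$\Gamma_u:=\sum_{a\in J}\Pi_aP_{u,a}\Pi_a,\qquad T_u:=\Gamma_u(\Gamma_u+\theta\mathbb 1)^{-1}.$$
We have $P_{u,a}\le2^{l(a-\chi+3\delta)}V^{\otimes l}(u)$ and $T_u\le\Gamma_u/\theta$. For $U\sim p^{\otimes l}$ it follows that
$$\mathbb E\,T_U\le|J|\,2^{-l(\chi-5\delta)}\mathbb 1.\tag{7}$$

Let $u$ be typical and $\rho=A_{s^l}(u)$. Choose $a\in J$ with
$$a\le-\tfrac1l\operatorname{tr}(\rho\log\overline V^{\otimes l})<a+\delta.$$
By (6), $-\frac1l\operatorname{tr}(\rho\log V^{\otimes l}(u))<a-\chi+2\delta$. Measuring either logarithm in the product state $\rho$ gives a sum of independent, uniformly bounded variables; the support condition excludes the kernel of $V^{\otimes l}(u)$. By Hoeffding's inequality, $\operatorname{tr}\rho(\mathbb 1-\Pi_a)$ and $\operatorname{tr}\rho(\mathbb 1-P_{u,a})$ are exponentially small, uniformly in $u$ and $s^l$.

Operator monotonicity of $t/(t+\theta)$ gives $T_u\ge\Pi_aP_{u,a}\Pi_a-\theta\mathbb 1$. Hence
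$$\mathbb 1-T_u\le3(\mathbb 1-\Pi_a)+2(\mathbb 1-P_{u,a})+\theta\mathbb 1,$$
and $\operatorname{tr}\rho(\mathbb 1-T_u)$ is exponentially small as well.

*The codewords.* Draw $M:=\lfloor2^{l(\chi-7\delta)}\rfloor$ independent words $U_m\sim p^{\otimes l}$. For a fixed state $\rho$ put $Z_m:=\min\{1,\operatorname{tr}(\rho T_{U_m})/\theta\}$. By (7), $\sum_m\mathbb EZ_m\le|J|2^{-l\delta}\le1$. Since $2^t\le1+t$ on $[0,1]$,
$$\mathbb P\Big(\sum_mZ_m\ge l^2\Big)\le2^{-l^2}\prod_m(1+\mathbb EZ_m)\le e\,2^{-l^2}.$$
This permits a union bound over the at most $(|\mathbf X||\mathbf S|)^l$ states $A_{s^l}(u)$, $u\in\mathbf Y^l$.

Choose $\beta>0$ so that Hamming balls of radius $\beta l$ contain at most $2^{l\delta}$ words. Since $\chi\le H(p)$, the probability that $U_m$ lies within distance $\beta l$ of a typical $U_{m'}$ with $m'\ne m$ is at most
$$M\,2^{l\delta}\,2^{-l(H(p)-\delta)}\le2^{-5l\delta}.$$
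Delete these words and all atypical ones. With probability tending to one, at least half the words remain. Among them keep those of the most frequent type.

We obtain a set $\mathcal U$ of at least $M/(2(l+1)^{|\mathbf X|})$ typical words of a common type, with mutual distances above $\beta l$, such that
$$\sum_{v\in\mathcal U}\min\{1,\operatorname{tr}(\rho T_v)/\theta\}\le l^2\qquad\text{for all }\rho=A_{s^l}(u),\ u\in\mathcal U.\tag{8}$$

*The second test.* The number $w:=\sum_ib_{v_i}^2$ is the same for all $v\in\mathcal U$. Put $\kappa:=\frac\beta4\min_{x\ne y}(b_x-b_y)^2$. Let $T'_v$ be the spectral projection of $\sum_ib_{v_i}B^{(i)}$ for the interval $[w-\kappa l,\infty)$, where $B^{(i)}$ is $B$ acting on the $i$-th factor. In the state $A_{s^l}(u)$, $u\in\mathcal U$, this observable has mean
$$\sum_ib_{v_i}b_{u_i}=w-\tfrac12\sum_i(b_{u_i}-b_{v_i})^2 .$$
The mean equals $w$ if $v=u$ and is at most $w-2\kappa l$ otherwise. Applying Hoeffding's inequality again, we find a constant $c>0$ such that $\varepsilon:=2^{-cl}$ satisfies $\varepsilon\ge\theta$ and
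$$\operatorname{tr}\rho(\mathbb 1-T_u)\le\varepsilon,\qquad\operatorname{tr}\rho(\mathbb 1-T'_u)\le\varepsilon,\qquad\operatorname{tr}(\rho T'_v)\le\varepsilon$$
for all distinct $u,v\in\mathcal U$ and all $\rho=A_{s^l}(u)$.

*The decoder.* Apply Lemma 2 to $T_v,T'_v$ with $\eta=\sqrt\varepsilon$ to obtain $G_v$. Then $\operatorname{tr}\rho(\mathbb 1-G_u)\le6\sqrt\varepsilon$, and for $v\neq u$
$$\operatorname{tr}(\rho G_v)\le\min\{2\sqrt\varepsilon,\operatorname{tr}(\rho T_v)\}\le2\sqrt\varepsilon\min\{1,\operatorname{tr}(\rho T_v)/\theta\}.$$
Let $D_u:=(\sum_vG_v)^{-1/2}G_u(\sum_vG_v)^{-1/2}$, with inverses taken on the support. The Hayashi–Nagaoka inequality [18, Lemma 2] states that
$$\mathbb 1-D_u\le2(\mathbb 1-G_u)+4\sum_{v\ne u}G_v .$$
By (8), the maximal error is at most $(12+8l^2)\sqrt\varepsilon$. The rate tends to $\chi-7\delta$, and $\delta$ was arbitrary. ∎

*Proof (of Theorem 1).* Choose $p$ with $\chi(p,W)=C(W)$. By merging letters with equal outputs we may assume that $W$ is injective on the support $\mathbf Y$ of $p$. Then the numbers $b_x:=\operatorname{tr}(W(x)B)$, $x\in\mathbf Y$, are distinct for every Hermitian $B$ outside finitely many hyperplanes. Fix such a $B$ and take $V=W$.

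For $x\in\mathbf Y$, use Lemma 1 to write $W(x)$ as a mixture of pure states with the same expectation values of $\Delta_x$ and $B$. These states are supported in $\operatorname{supp}W(x)$, so they satisfy (6). Decompose the remaining outputs arbitrarily. Lemma 3 and (2) give the theorem. ∎

*Remark 1.* For commuting outputs there is a simpler proof. Use the vectors $\sum_y\pm\sqrt{W(y|x)}\,e_y$, whose signs the receiver can erase by measuring in the basis $\{e_y\}$. In general the receiver cannot undo the jammer's choice. A quantum channel sending every $A_s(x)$ to $W(x)$ fixes all $W(x)$. By [22] it is the identity whenever these states generate the full matrix algebra.

*Proof (of Theorem 2).* Invertibility allows us to include one common pure state in the decompositions of all $W(x)$. Hence $0\in\mathcal R(W)$ by (3), and we may assume $C(W)>0$.

Let $\mathbf Y\subset\mathbf X$ have at least two elements, and let $B$ be Hermitian with distinct values $b_x:=\operatorname{tr}(W(x)B)$ on $\mathbf Y$. Shift and rescale $B$ so that its smallest and largest eigenvalues are $0$ and $1$, with unit eigenvectors $e_0,e_1$. Define
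$$V_B(x):=(1-b_x)|e_0\rangle\langle e_0|+b_x|e_1\rangle\langle e_1|,\qquad x\in\mathbf Y.$$
We claim that
$$\big(C(V_B),\,C(W|_{\mathbf Y})\big]\subset\mathcal R(W).\tag{9}$$

For $0\le t\le1$ and $x\in\mathbf Y$ put
$$K_x^t:=\{(1-t)W(x)+t\rho:\ \rho\text{ a state},\ \operatorname{tr}(\rho B)=b_x\}.$$
Let $c(t)$ be the minimum of $C(V)$ over channels on $\mathbf Y$ with $V(x)\in K_x^t$. The function $c$ is continuous, $c(0)=C(W|_{\mathbf Y})$ and $c(1)\le C(V_B)$. So it suffices to show that $c(t)\in\mathcal R(W)$ for $t<1$.

The minimax theorem provides a saddle point $(p,V)$. Thus $C(V)=\chi(p,V)=c(t)$, and $V$ minimizes $\chi(p,\cdot)$ subject to $V(x)\in K_x^t$. All $V(x)$ are invertible, so (1) gives
$$\operatorname{tr}(\rho\Delta_x)\ge D(V(x)\|\overline V)\qquad\text{whenever }p(x)>0,\ \rho\in K_x^t.\tag{10}$$

For $x\in\mathbf Y$ and small $\zeta>0$, the operator $V'(x):=W(x)-\zeta(V(x)-W(x))$ also belongs to $K_x^t$, since $W(x)$ is invertible. The state $W(x)$ is a mixture of $V(x)$ and $V'(x)$. Decompose both by Lemma 1, preserving the expectation values of $\Delta_x$ and $B$.

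Fix $y_0\in\mathbf Y$. For $x\notin\mathbf Y$ set $p(x):=0$ and $V(x):=V(y_0)$. Write $W(x)$ as a mixture of $V(y_0)$ and another state, and decompose both arbitrarily.

By (10), the resulting decomposition $\mathcal A$ satisfies (6), so $C_{A,d}(\mathcal A)\ge c(t)$. Since $V(x)\in K_x(\mathcal A)$ for all $x$, the reverse inequality follows from (2). This proves (9).

We apply (9) twice. First let $\mathbf Y$ contain one letter for each distinct output of $W$, and let $y,y'\in\mathbf Y$ minimize and maximize $b_x$. Every output of $V_B$ lies on the segment between $V_B(y)$ and $V_B(y')$. Also, $V_B$ arises from $W|_{\mathbf Y}$ by the measurement $\{\mathbb 1-B,B\}$. Therefore
$$C(V_B)=C(V_B|_{\{y,y'\}})\le C(W|_{\{y,y'\}}),$$
and $\mathcal R(W)$ contains $(C(W|_{\{y,y'\}}),C(W)]$.

Next take $\mathbf Y=\{y,y'\}$. There is a non-scalar Hermitian operator orthogonal to $W(y)-W(y')$. Perturbing it gives admissible observables $B$ with $|b_y-b_{y'}|$, and hence $C(V_B)$, arbitrarily small. So $\mathcal R(W)$ also contains $(0,C(W|_{\{y,y'\}})]$. ∎

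*Proof (of Theorem 3).* Identify the real qubit states with the unit disc. Then $W(x)=rn_x$, where the $n_x$ are unit vectors at mutual angles $2\pi/3$. We have $\chi(p,W)=S(\overline W)-h(\frac{1+r}2)$. Hence $C(W)>0$, and only the uniform distribution attains it.

Suppose that real decompositions $\mathcal A_j$ satisfy $C_{A,d}(\mathcal A_j)\to C(W)$. Along a subsequence, the sets of pure states used for each letter converge in the Hausdorff metric. Thus $K_x(\mathcal A_j)\to K_x$, where $K_x$ contains $rn_x$ and is the convex hull of a closed subset of the unit circle.

By (2) and continuity, $C(V)\ge C(W)$ whenever $V(x)\in K_x$ for all $x$. The minimax theorem gives a single $p$ with $\chi(p,V)\ge C(W)$ for all these $V$. Taking $V=W$ shows that $p$ is uniform and that $W$ is a minimizer. By (1),
$$K_x\subset\{v:v\cdot n_x\ge r\}.$$
The point $rn_x$ is a mixture of points of the circle that belong to $K_x$. These must all lie on the line $v\cdot n_x=r$, so $K_x$ contains the whole chord on that line.

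Any two of the three chords cross transversally at distance $2r<1$ from the origin. Such crossings persist under small movements of the endpoints. Hence the sets $K_x(\mathcal A_j)$ intersect pairwise for large $j$. By (3), $C_{A,d}(\mathcal A_j)=0$, a contradiction. ∎

## 6 Extremal decompositions of quantum channels

For quantum channels we want to keep a tangent functional of the coherent information fixed. Lemma 1 does this, but its components may lie inside one-dimensional faces. Lemma 4 splits such components with the help of a second channel. Lemmas 5 and 6 show that further copies of $\mathcal N$ can serve as that second channel, and Lemma 7 collects the outcome.

### 6.1 Faces and edges

Let $\mathcal N$ have linearly independent Kraus operators $a_1,\dots,a_r$. The number $r$ is its Kraus rank, and $\mathcal N$ is *isometric* if $r=1$. For Hermitian $r\times r$ matrices $X$ put
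$$\mathcal N[X]:=\sum_{i,j}X_{ij}\,a_i(\cdot)a_j^*,\qquad L(\mathcal N):=\Big\{X=X^*:\sum_{i,j}X_{ij}a_j^*a_i=0\Big\}.$$
By Choi's analysis [12],
$$F(\mathcal N)=\{\mathcal N[X]:X\ge0,\ X-\mathbb 1\in L(\mathcal N)\},\qquad\dim F(\mathcal N)=\dim L(\mathcal N).\tag{11}$$
In particular, $\mathcal N$ is extremal if and only if the operators $a_j^*a_i$ are linearly independent. Tensor products of extremal channels are therefore extremal; see also [27].

Call $\mathcal M$ an *edge channel* if $\dim F(\mathcal M)=1$. Then $\mathcal M=(1-t)\mathcal M_0+t\mathcal M_1$ with $0<t<1$, where the *ends* $\mathcal M_0,\mathcal M_1$ of $F(\mathcal M)$ are extremal. If one end is isometric, the Kraus operators of the two ends are jointly independent. Otherwise (11) would place the isometric end in the face of the other end, which is a single point.

**Lemma 4.** *Let $\mathcal M$ be an edge channel, $\mathcal E$ a channel of Kraus rank $r\ge2$, and $T$ an orthogonal projection on $\mathbb C^r$. The channel*
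$$\Phi(\mathcal E,T):=\mathcal M_0\otimes\mathcal E[\mathbb 1-T]+\mathcal M_1\otimes\mathcal E[T]$$
*is not isometric. It is extremal in each of the following cases.*

1. *$\mathcal E$ is extremal.*
2. *One end of $\mathcal M$ is isometric, $\mathcal E$ is an edge channel, and $T$ does not commute with a generator of $L(\mathcal E)$.*

*Proof.* Write $\mathcal M_j=\mathcal M[X_j]$. The Kraus rank of $\Phi(\mathcal E,T)$ is the rank of $X_0\otimes(\mathbb 1-T)+X_1\otimes T$, which is at least $r$.

In case 1, $L(\mathcal M\otimes\mathcal E)$ consists of the matrices $(X_1-X_0)\otimes Y$ with $Y$ Hermitian. So the points of $F(\mathcal M\otimes\mathcal E)$ correspond to the Hermitian $R$ with
$$X_0\otimes(\mathbb 1-R)+X_1\otimes R\ge0.$$
Both $X_j$ are singular, being ends of the segment. Their kernels intersect trivially because $(1-t)X_0+tX_1=\mathbb 1$. Compressing to these kernels shows that the condition is equivalent to $0\le R\le\mathbb 1$. Projections are extreme points of this operator interval.

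In case 2, let $a_i$, $i\in I_\nu$, be independent Kraus operators of $\mathcal M_\nu$, $\nu=0,1$. Up to scalar factors they together form independent Kraus operators of $\mathcal M$. Hence the only linear relation among the $a_i^*a_{i'}$, up to a factor, is
$$\sum_{i\in I_0}a_i^*a_i-\sum_{i\in I_1}a_i^*a_i=0.\tag{12}$$
Change the Kraus operators $b_j$ of $\mathcal E$ unitarily so that $T$ is diagonal, and let $J_\nu:=\{j:T_{jj}=\nu\}$. Then $\Phi(\mathcal E,T)$ has the independent Kraus operators $a_i\otimes b_j$ with $(i,j)\in(I_0\times J_0)\cup(I_1\times J_1)$.

A linear relation among their products has the form $\sum_{i,i'}a_i^*a_{i'}\otimes c_{ii'}=0$. For $i\in I_\nu$ and $i'\in I_{\nu'}$, the operator $c_{ii'}$ is a combination of the $b_j^*b_{j'}$ with $j\in J_\nu$, $j'\in J_{\nu'}$. By (12),
$$c_{ii'}=0\quad(i\ne i'),\qquad c_{ii}+c_{i'i'}=0\quad(i\in I_0,\ i'\in I_1).$$
Each of these equations is a relation among the $b_j^*b_{j'}$ whose coefficient matrix has at least one vanishing off-diagonal block. Every relation among these operators is a complex multiple of the generator of $L(\mathcal E)$. That generator is Hermitian and does not commute with $T$, so both of its off-diagonal blocks are nonzero. All coefficients therefore vanish. ∎

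Call a channel *rich* if it is a mixture of non-isometric extremal channels. Mixtures of rich channels are rich. So is the tensor product of a rich channel with any channel, in any order of the factors.

**Lemma 5.** *The tensor product of two edge channels $\mathcal M,\mathcal M'$ is rich.*

*Proof.* The product is a mixture of the four extremal *corners* $\mathcal M_i\otimes\mathcal M'_j$. If neither end of $\mathcal M$ is isometric, we are done.

Otherwise let $\mathcal G$ consist of the non-isometric corners and of all channels $\Phi(\mathcal E,T)$ from case 2 of Lemma 4, with $\mathcal E$ in the relative interior of $F(\mathcal M')$. Let $Z$ be the closure of $\operatorname{conv}\mathcal G$. We show that $\mathcal M\otimes\mathcal M'$ lies in the relative interior of $Z$, and hence in $\operatorname{conv}\mathcal G$.

A generator of $L(\mathcal E)$ is not scalar, since $\mathbb 1\notin L(\mathcal E)$. Every projection $T\ne0,\mathbb 1$ is therefore a limit of projections that do not commute with it. Thus $\Phi(\mathcal E,T)\in Z$ for all such $T$.

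Suppose $\mathcal M'_j$ is isometric. Take $\mathcal E=(1-\tau)\mathcal M'_j+\tau\mathcal M'_{1-j}$, with the rescaled Kraus operators of the two ends. Let $T$ select the Kraus operator of $\mathcal M'_j$, or all the others. This gives
$$(1-\tau)\mathcal M_i\otimes\mathcal M'_j+\tau\,\mathcal M_{1-i}\otimes\mathcal M'_{1-j}\in Z\qquad(i=0,1).$$
Letting $\tau\to0$, we see that $Z$ contains all four corners.

Let $F$ be the smallest face of $Z$ containing $\mathcal M\otimes\mathcal M'$. It contains the corners and their convex hull. Given $\Phi(\mathcal E,T)\in\mathcal G$, average over the cyclic shifts of $T$ in one of its eigenbases. All terms belong to $Z$, and the average is
$$\big((1-\tau)\mathcal M_0+\tau\mathcal M_1\big)\otimes\mathcal E\in F,\qquad\tau=\operatorname{tr}T/\operatorname{tr}\mathbb 1 .$$
Hence $\Phi(\mathcal E,T)\in F$. So $F\supset\mathcal G$, and $F=Z$ as required. ∎

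**Lemma 6.** *If $F(\mathcal N^{\otimes k})$ contains an edge channel for some $k$, then some tensor power of $\mathcal N$ is rich.*

*Proof.* By Lemma 5, the face of $\Lambda:=\mathcal N^{\otimes2k}$ contains a non-isometric extremal channel $\mathcal E$. Write $\Lambda=\eta\mathcal E+(1-\eta)\Lambda'$ with $0<\eta<1$ and $\Lambda'$ a channel.

The convex hull of the isometric channels is compact, possibly empty, and does not contain $\mathcal E$. So there is an affine $g$ with $g(\mathcal E)>0$ and $g\le0$ on all isometric channels. By Lemma 1, a channel with $g>0$ is a mixture of edge channels and non-isometric extremal channels. By Lemma 5, the tensor product of two channels with $g>0$ is rich.

Choose $j$ so large that the channel $\mathcal E'$ proportional to $\eta\mathcal E+\frac{1-\eta}j\Lambda'$ has $g(\mathcal E')>0$. In the expansion of $\Lambda^{\otimes j}$, the only term without a factor $\mathcal E$ is $(1-\eta)^j\Lambda'^{\otimes j}$. Split it into $j$ equal parts, and add the $i$-th part to the term whose only factor $\mathcal E$ is in position $i$. That factor becomes a multiple of $\mathcal E'$.

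Thus $\Lambda^{\otimes j}$ is a mixture of products each having a factor with $g>0$. It follows that $\Lambda^{\otimes2j}$ is rich. ∎

The *marginal* of a channel on its first $k$ uses is obtained by feeding the maximally mixed state $\pi$ into the other inputs and discarding the other outputs.

**Lemma 7.** *For every $\mathcal N$ there are $k_0\in\mathbb N$ and $\gamma\in(0,1)$ with the following property. For all $k,m\in\mathbb N$ and every real affine $f$ on $F(\mathcal N^{\otimes k})$, the channel $\mathcal N^{\otimes(k+mk_0)}$ has an extremal decomposition such that the marginal of each member on the first $k$ uses lies within diamond distance $2\gamma^m$ of*
$$\Sigma:=\{\mathcal M\in F(\mathcal N^{\otimes k}):f(\mathcal M)=f(\mathcal N^{\otimes k})\}.$$

*Proof.* By Lemma 1, $\mathcal N^{\otimes k}$ is a mixture of extremal channels and edge channels in $\Sigma$. Suppose first that no face $F(\mathcal N^{\otimes k})$, $k\in\mathbb N$, contains an edge channel. Then take $k_0=1$ and $\gamma=\frac12$, and tensor this mixture with any extremal decomposition of $\mathcal N^{\otimes m}$.

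Otherwise Lemma 6 gives $k_0$ and a decomposition of $\mathcal N^{\otimes k_0}$ into non-isometric extremal channels. Let $\gamma<1$ be the largest eigenvalue occurring in their Choi matrices, normalized to trace one. Then $\mathcal N^{\otimes mk_0}$ is a mixture of extremal channels $\mathcal E$ whose normalized Choi eigenvalues are at most $\gamma^m$.

It remains to decompose each $\mathcal M\otimes\mathcal E$, where $\mathcal M\in\Sigma$ is one of the components above. If $\mathcal M$ is extremal, so is the product. Suppose $\mathcal M=(1-t)\mathcal M_0+t\mathcal M_1$ is an edge channel. Choose Hilbert–Schmidt orthogonal Kraus operators $b_1,\dots,b_r$ of $\mathcal E$, ordered so that the Choi eigenvalues $y_j=\operatorname{tr}(b_j\pi b_j^*)$ are non-increasing.

We round $t\mathbb 1$ to a projection by systematic sampling. For $\xi$ uniform on $[0,1)$, let $T_\xi$ be diagonal with entries
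$$(T_\xi)_{jj}:=\lfloor jt+\xi\rfloor-\lfloor(j-1)t+\xi\rfloor\in\{0,1\}.$$
It takes finitely many values, and $\mathbb ET_\xi=t\mathbb 1$. So $\mathcal M\otimes\mathcal E=\mathbb E\,\Phi(\mathcal E,T_\xi)$, which is an extremal decomposition by Lemma 4.

The marginal of $\Phi(\mathcal E,T_\xi)$ is $(1-\tau)\mathcal M_0+\tau\mathcal M_1$ with $\tau=\sum_jy_j(T_\xi)_{jj}$. Summation by parts, with $y_{r+1}:=0$, gives
$$|\tau-t|=\Big|\sum_j(y_j-y_{j+1})\big(\lfloor jt+\xi\rfloor-jt\big)\Big|\le y_1\le\gamma^m .$$
The marginal is therefore within diamond distance $2\gamma^m$ of $\mathcal M$. ∎

### 6.2 The quantum capacity

*Proof (of Theorem 4).* The upper bound follows from (4), since $\mathcal N^{\otimes n}$ lies in the convex hull of each of its decompositions. The lower bound is trivial for constant channels, so assume that $\mathcal N$ is not constant.

We first construct a separated decomposition. Some tensor power of $\mathcal N$ has a code for two messages with average error at most $\frac1{10}$. Apply Lemma 7 with this error as $f$ and with $2\gamma^m\le\frac1{10}$. For every member of the resulting decomposition the average error is at most $\frac15$, so each message has error at most $\frac25$. We thus have a separated extremal decomposition $\mathfrak J$ of $\mathcal N^{\otimes k_1}$ for some fixed $k_1$.

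For large $n$ put
$$m:=\Big\lceil\frac{\log(2n)}{\log(1/\gamma)}\Big\rceil,\qquad k:=n-mk_0-k_1\ge1 .$$
Let $\rho$ attain $I_c(\mathcal N^{\otimes k})$. The function $I_c(\rho,\cdot)$ is convex, and $\mathcal N^{\otimes k}$ is a relative interior point of its face. Hence there is an affine $f\le I_c(\rho,\cdot)$ on this face with equality at $\mathcal N^{\otimes k}$. On the corresponding set $\Sigma$ we have $I_c(\rho,\cdot)\ge I_c(\mathcal N^{\otimes k})$.

Take all tensor products of a member of the decomposition from Lemma 7 with a member of $\mathfrak J$. They form a separated extremal decomposition $\mathfrak I$ of $\mathcal N^{\otimes n}$. Let $\mathfrak I'$ be the family of its marginals on the first $k$ uses. As $\Sigma$ is convex, every channel in $\operatorname{conv}\mathfrak I'$ is within distance $2\gamma^m\le1/n$ of $\Sigma$.

By the Alicki–Fannes inequality [5], changing a bipartite state by $\varepsilon\le1$ in trace norm changes $S(R|B)$ by at most $4\varepsilon\log\dim R+2$. Here the reference system $R$ has dimension $d^k$. Every code for $\mathfrak I'$ yields a code for $\mathfrak I$, so (4) and (5) give
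$$\mathcal A_{\rm s,det}(\mathfrak I)=\mathcal A_{\rm random}(\mathfrak I)\ge\mathcal A_{\rm random}(\mathfrak I')\ge I_c(\mathcal N^{\otimes k})-4\log d-2 .$$

Finally,
$$I_c(\mathcal N^{\otimes n})\le I_c(\mathcal N^{\otimes k})+2(n-k)\log\dim\mathcal K .$$
Indeed, discarding $n-k$ outputs changes the conditional entropy by at most the last term. The remaining state comes from a mixed input to $\mathrm{id}\otimes\mathcal N^{\otimes k}$, so its value of $-S(R|B)$ is at most $I_c(\mathcal N^{\otimes k})$ by convexity. Since $n-k=O(\log n)$, the theorem follows for large $n$. Enlarging $c$ covers the remaining $n\ge2$. ∎

### 6.3 A single channel use

*Proof (of Theorem 5).* 1. We may assume $I_c(\mathcal N)=I_c(\rho,\mathcal N)>0$. The channel $\mathcal N$ is a relative interior point of $\mathcal C(\mathcal H,\mathcal K)$. So there is an affine $f_2\le I_c(\rho,\cdot)$ on this whole set, with equality at $\mathcal N$. Since $\mathcal N$ is not constant, we can also choose states $\rho_0,\rho_1$ and $0\le E\le\mathbb 1$ so that the functions $f_j(\mathcal M):=\operatorname{tr}(E\mathcal M(\rho_j))$, $j=0,1$, satisfy $f_0(\mathcal N)<f_1(\mathcal N)$. Put
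$$\mathcal O_\varepsilon:=\{\mathcal M\in\mathcal C(\mathcal H,\mathcal K):|f_j(\mathcal M)-f_j(\mathcal N)|<\varepsilon,\ j=0,1,2\}.$$

By Lemma 1, each channel in $\mathcal O_\varepsilon$ is a mixture of channels in $\mathcal O_\varepsilon$ whose faces have dimension at most three. By (11) their Kraus ranks satisfy $r^2\le d^2+3$, so $r\le d$. Every channel of Kraus rank at most $d$ is a limit of extremal channels [24, Theorem 1].

The convex hull of the extremal channels in $\mathcal O_\varepsilon$ is therefore dense in $\mathcal O_\varepsilon$. Hence it contains the relative interior point $\mathcal N$. For small $\varepsilon$ the resulting decomposition is separated, and by (5) its capacity is at least $I_c(\mathcal N)-\varepsilon$.

2. Up to unitaries at the input and output, $\mathcal N=\sum_{j=0}^3p_j\sigma_j(\cdot)\sigma_j$, where $\sigma_0=\mathbb 1$ [20]. Define the unitaries
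$$U:=\sqrt{p_0}\,\mathbb 1+i\sum_{j=1}^3\sqrt{p_j}\,\sigma_j,\qquad U_s:=\sigma_sU\sigma_s\quad(s=0,\dots,3).$$
The uniform mixture of $\mathfrak I:=\{U_s(\cdot)U_s^*\}_s$ is $\mathcal N$.

Applying the same uniformly random Pauli matrix before and after any member of $\mathfrak I$ turns it into $\mathcal N$; this is the twirling of [7]. Doing so independently in each use shows that $\mathcal A_{\rm random}(\mathfrak I)\ge Q(\mathcal N)$, and (4) gives equality.

If $Q(\mathcal N)=0$ we are done. Otherwise $\operatorname{tr}(\sigma_j\mathcal N(\sigma_j))\ne0$ for some $j\ge1$. This number equals $\operatorname{tr}(\sigma_jU_s\sigma_jU_s^*)$ for every $s$. Preparing and measuring in the eigenbasis of $\sigma_j$ shows that $\mathfrak I$ is separated.

3. The matrices $\mathbb 1,z,z^*$ are linearly independent. So $\mathcal Z_t$ is an edge channel, and its only extremal decomposition is $\mathfrak I=\{\mathcal Z_0,\mathcal Z_1\}$. Both members fix the standard basis states, so $\mathfrak I$ is separated.

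For every $\tau\in[0,1]$, the dephasing channel $\mathcal Z_\tau$ is degradable. Its coherent information is therefore additive, and concave in the input [15, 28]. Covariance under the Weyl operators shows that the maximally mixed input is optimal:
$$Q(\mathcal Z_\tau)=I_c(\pi,\mathcal Z_\tau)=\log3-h(\tau).$$
By (4) and (5), $\mathcal A_{\rm s,det}(\mathfrak I)=\min_\tau Q(\mathcal Z_\tau)=\log3-1$.

The products $a^*a'$ of Kraus operators of $\mathcal Z_t^{\otimes l}$ span all diagonal matrices. The Knill–Laflamme conditions [21] for a code projection $P$ thus require $P|e\rangle\langle e|P$ to be a multiple of $P$ for every standard basis vector $e$. This forces $\operatorname{rank}P\le1$, so $Q_0(\mathcal Z_t)=0$. ∎

*Remark 2.* Both components in part 3 are unitary. Restricting the decomposition to channels with one Kraus operator, as suggested in [8, Sect. 6.3], therefore does not restore the zero-error identity.

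*Remark 3.* We have not determined $\mathcal R(W)$ for general channels with singular outputs. We also do not know whether $Q_{\rm ext}(\mathcal N)=Q(\mathcal N)$ for every channel with invertible Choi matrix. Theorem 5 gives this equality when, in addition, $Q(\mathcal N)=I_c(\mathcal N)$.
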